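\documentclass[journal,twoside,web]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jb}{\bar{\mathcal{J}}}

\begin{document}
\title{Stability-Preserving Tuning of Nonlinear Feedback Controllers: A Sharp Memory Threshold for Connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that is tuned continuously, with the loop kept stable, never leaves its path component in the set of stabilizing controllers. This paper determines how much controller memory guarantees a single component. We consider smooth discrete-time control-affine plants with $n$ measured states for which some smooth static feedback gives global asymptotic and local exponential stability. We prove that, for every $d\ge n+1$, the smooth controllers with $d$ internal states that give these two properties form a path-connected set. When the initial state has a compactly supported density, every nonempty strict sublevel set of the expected infinite-horizon cost is also path-connected, and the infimum of the cost is the open-loop optimum. The threshold is exact for $n\ge2$: for each $d\le n$ there is a single-input plant for which the set is disconnected, with infinitely many components if $d\ge1$. For static feedback, the best costs of two components can differ by an arbitrary factor, although one added state joins any two stabilizing controllers. The results rule out cost barriers of positive height, and do not assert convergence of gradient descent.
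\end{abstract}

\begin{keywords}
Control-affine systems, dynamic feedback, nonlinear control, optimization landscape, policy optimization.
\end{keywords}

\section{Introduction}
Policy optimization improves a feedback law by many small changes of its parameters \cite{hu2023}. For nonlinear plants, Nguyen and Cui \cite{nguyen2026} perform these changes inside a compact convex set of parameters whose policies are admissible, meaning that the closed loop is globally asymptotically stable (GAS) and locally exponentially stable (LES). Admissibility protects the plant, and it also gives their time-parallel gradient solver its horizon-independent rates. However, it confines all iterates to one path component of the admissible policies, no matter how rich the parameterization is. Whether good controllers can be reached is therefore a question about the topology of the admissible set and of the sublevel sets of the cost.

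For linear plants and controllers, this topology is well studied. The stabilizing state-feedback gains form a connected set \cite{bu2021}, on which policy gradient finds the linear-quadratic optimum \cite{fazel2018}. Decentralization can create exponentially many components \cite{feng2020}. Full-order output-feedback controllers form at most two components, and only one when a stabilizing controller of lower order exists \cite{tang2023}. Similar statements hold for strict sublevel sets \cite{huzheng2023}; see also \cite{zheng2023}. The positive results rest on convexifying changes of variables that a general nonlinear plant does not have.

Less is known in the nonlinear case. Deformations of asymptotically stable vector fields are studied in \cite{jongeneel2024,kvalheim2025}, where the whole vector field may be varied, whereas feedback acts only along the input directions. Degree arguments obstruct the existence of stabilizing feedback \cite{brockett1983,coron1990}, and added integrators can remove some obstructions \cite{coron1991}. There are also obstructions to uniting two feedback laws continuously \cite{prieur2001}. The landscape results of \cite{bhandari2019,kim2024} concern stationary points and local minimizers of discounted or finite-horizon problems, without a global stability constraint on a nonlinear loop. Connected level sets are known for finite Markov decision processes \cite{zeng2023} and for wide neural networks \cite{qnguyen2019}. To our knowledge, no general connectedness theorem is available for the stabilizing controllers of a nonlinear plant.

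In this paper, we show that the answer is governed by the number $d$ of controller states. The main idea is to install a known stabilizing feedback in a thin tube around zero memory, and then to magnify the tube until it fills the state space. The danger is that a trajectory may be disturbed at the wall of the tube infinitely often. A dimension count excludes this for a generic controller when $d\ge n+2$, and the affine dependence on the input gains the last dimension.

The contributions are as follows.
\begin{enumerate}
\item For every plant with an admissible static policy and every $d\ge n+1$, the admissible controllers of order $d$ form a path-connected set. For a compactly supported initial density, so does each nonempty strict sublevel set of the cost, down to the open-loop optimum (Theorem~\ref{thm:main}).
\item Any two admissible controllers of order $d$ in a strict sublevel set can be joined in the same sublevel set of order $d+1$ (Theorem~\ref{thm:one}).
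\item For $n\ge2$, the threshold $n+1$ cannot be lowered. Every order $d\le n$ fails for some single-input plant, and static tuning can be trapped at an arbitrarily large multiple of the optimal cost (Section~\ref{sec:examples}).
\end{enumerate}

\section{Policy Optimization over Dynamic Controllers}
Consider the plant
\[
x_{k+1}=\Phi(x_k,u_k):=f(x_k)+g(x_k)u_k,
\]
with $x_k\in\R^n$, $u_k\in\R^m$, smooth ($C^\infty$) maps $f$ and $g$, and $f(0)=0$. A \emph{controller of order} $d\ge0$ is a smooth map $C=(\pi,\gamma):\R^n\times\R^d\to\R^m\times\R^d$ with $C(0)=0$. It acts by
\[
u_k=\pi(x_k,z_k),\qquad z_{k+1}=\gamma(x_k,z_k).
\]
Writing $w=(x,z)$, the closed-loop map is $F_C(w):=(\Phi(x,\pi(w)),\gamma(w))$. Order zero is static feedback.

\begin{definition}
A controller is \emph{admissible} if the origin of $\R^{n+d}$ is GAS and LES for $F_C$. The admissible controllers of order $d$ form the set $\A_d$. A \emph{path} is a family $C_\theta\in\A_d$, $\theta\in[0,1]$, that is jointly smooth in $(\theta,w)$.
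\end{definition}

To check admissibility, it suffices to check LES and the convergence of every trajectory to zero. By compactness, this convergence is uniformly exponential on compact sets. Hence
\[
W_C(w):=\sum_{k\ge0}\|F_C^k(w)\|^2
\]
is continuous, and it decreases by $\|w\|^2$ at each step.

The stage cost is $l(x,u)=q(x)+u^\top Ru$, where $q$ is smooth and positive definite and $R\succ0$. The memory is not charged. The cost $\J_C(w):=\sum_{k\ge0}l(x_k,u_k)$ of the trajectory from $w$ is continuous in $w$. Throughout, $x_0$ is random with a density supported in a compact set $\Omega$. For $c\in(0,\infty]$, define
\[
\Jb(C):=\E\,\J_C(x_0,0),\quad
\A_d(c):=\{C\in\A_d:\Jb(C)<c\},
\]
so that $\A_d(\infty)=\A_d$. Let $\J^*(x)$ be the infimum of the cost over all input sequences that steer $x$ asymptotically to zero. The open-loop optimum $\Jb^*:=\E\,\J^*(x_0)$ is a lower bound for $\Jb$ on every $\A_d$.

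\begin{remark}
A controller of order $d$ is a static policy for the control-affine plant obtained by appending $z_{k+1}=v_k$. A path is thus an admissible family with parameter set $[0,1]$ in the sense of \cite{nguyen2026}, and the bounds proved there for the parallel state solver hold uniformly along it.
\end{remark}

Fix a smooth nondecreasing $H:\R\to[0,1]$ with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. Paths can be concatenated after reparameterization by $H$.

It is convenient to allow an \emph{initialization} $z_0=\iota(x_0)$, where $\iota$ is smooth and $\iota(0)=0$, with cost $\Jb(C,\iota):=\E\,\J_C(x_0,\iota(x_0))$. This adds no generality. In the coordinate $z-\iota(x)$, the controller becomes
\begin{align*}
\pi'(x,z)&=\pi(x,z+\iota(x)),\\
\gamma'(x,z)&=\gamma(x,z+\iota(x))-\iota(\Phi(x,\pi'(x,z))),
\end{align*}
which is admissible and has cost $\Jb(C,\iota)$ from zero memory. A smooth path of pairs $(C_\theta,\iota_\theta)$ therefore gives a path of controllers with the same costs, and $(C,0)$ gives $C$. Likewise, for $\delta>0$ the rescaled controller
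\[
C^{[\delta]}(x,z):=\bigl(\pi(x,z/\delta),\,\delta\gamma(x,z/\delta)\bigr)
\]
is admissible, and $\Jb(C^{[\delta]},\delta\iota)=\Jb(C,\iota)$.

The first lemma shows that the initialization can be exchanged without crossing a cost barrier.

\begin{lemma}\label{lem:switch}
Let $C\in\A_d$ and $\Jb(C,\iota_0),\Jb(C,\iota_1)<c$. Then $\iota_0$ and $\iota_1$ are joined by a smooth path of initializations along which $\Jb(C,\cdot)<c$.
\end{lemma}

\begin{proof}
Let $\Delta(x):=\J_C(x,\iota_1(x))-\J_C(x,\iota_0(x))$, and choose a nonconstant polynomial $\varphi$ with $|\varphi-\Delta|\le\epsilon$ on $\Omega$. For $\eta>0$, consider
\[
\iota^\tau:=\iota_0+H\bigl((\tau-\varphi)/\eta\bigr)(\iota_1-\iota_0).
\]
On $\Omega$, this equals $\iota_0$ for small $\tau$ and $\iota_1$ for large $\tau$. Differences outside $\Omega$ can be removed linearly at no cost. Since $\J_C$ is bounded on compact sets,
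\begin{align*}
\Jb(C,\iota^\tau)\le{}&\Jb(C,\iota_0)+\E[\Delta\mathbf 1_{\varphi<\tau}]\\
&+M\Pr(\tau-\eta\le\varphi\le\tau),
\end{align*}
with $M$ independent of $\tau$ and $\eta$. The variable $\varphi(x_0)$ has no atoms, so the last term tends to zero with $\eta$, uniformly in $\tau$. The function $\tau\mapsto\E[\varphi\mathbf 1_{\varphi<\tau}]$ is nonincreasing for $\tau<0$ and nondecreasing for $\tau>0$, so it is at most $\max\{0,\E\varphi\}$. Hence the middle term is at most $\max\{0,\E\Delta\}+2\epsilon$. Taking $\epsilon$ and then $\eta$ small proves the lemma.
\end{proof}

The second lemma prescribes the behavior near the origin. Related constructions in continuous time appear in \cite{benachour2013}.

\begin{lemma}\label{lem:germ}
Let $C\in\A_d(c)$ and $C'\in\A_d$. Then $C$ is joined in $\A_d(c)$ to a controller that equals $C'$ near the origin.
\end{lemma}

\begin{proof}
The gains $K_0:=\nabla C(0)$ and $K_1:=\nabla C'(0)$ stabilize the linearization of the plant with $z_{k+1}=v_k$ appended. The stabilizing state-feedback gains of a discrete-time linear system form an open connected set \cite{bu2021}, so a smooth curve $K_s$ of such gains joins them. Put
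\begin{align*}
D_s(w):={}&K_sw+(1-s)(C(w)-K_0w)\\
&+s(C'(w)-K_1w),
\end{align*}
so that $D_0=C$ and $D_1=C'$. The Lyapunov equations for $K_s$ give norms $|\cdot|_s$ and constants $\kappa\ge1$, $L>0$, $\mu\in(0,1)$ with
\[
\kappa^{-1}\|w\|\le|w|_s\le\kappa\|w\|,\qquad |w|_{s'}\le e^{L|s-s'|}|w|_s,
\]
and $|F_{D_s}(w)|_s\le\mu|w|_s$ on a fixed ball about zero.

For $r,\eta>0$, define
\[
s(w):=\theta H\bigl(\eta\log(r/\|w\|)\bigr),\qquad C_\theta(w):=D_{s(w)}(w).
\]
This family is smooth because $s=\theta$ near zero. It starts at $C$, equals $C$ for $\|w\|\ge r$, and equals $C'$ near zero when $\theta=1$.

Let $w$ lie in the fixed ball and have successor $w^+\ne0$. Set $s=s(w)$, $t:=|w^+|_s/|w|_s\le\mu$, and $a:=\eta L\sup H'$. Then $L|s(w^+)-s|\le a\log(\kappa^2/t)$, so
\[
\frac{|w^+|_{s(w^+)}}{|w|_{s(w)}}\le\kappa^{2a}t^{1-a}\le\kappa^{2a}\mu^{1-a}<1
\]
for small $\eta$. Trajectories starting near zero thus decay exponentially, with a neighborhood and constants independent of $r$ and $\theta$. For small $r$, each trajectory follows $C$ until $\|w\|<r$, and then converges at a further cost $O(r^2)$. Hence $C_\theta\in\A_d(c)$.
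\end{proof}

\section{Connectedness of the Admissible Set}

\subsection{One Additional State}
We regard $\A_d$ as a subset of $\A_{d+1}$ by adding a state that is ignored and reset to zero. The following theorem uses this state as a clock.

\begin{theorem}\label{thm:one}
For every $d\ge0$, any two controllers in $\A_d(c)$ are joined by a path in $\A_{d+1}(c)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:germ}, we may assume that the two controllers $C$ and $C'$ agree on a neighborhood $U=\{W_C\le a\}$ of zero, which is then invariant for both. Let $\beta:\R^{n+d}\to[0,1]$ be smooth, zero near the origin, and one outside $U$. For $\tau\in\R$, add the state $y_{k+1}=\beta(w_k)(y_k+1)$ and apply
\[
(1-H(y-\tau))\,C(w)+H(y-\tau)\,C'(w).
\]
If $w_k$ never entered $U$, then $y_k$ would increase by one at each step, and $C'$ would eventually be applied forever. This is impossible, because $C'$ is admissible. Once in $U$, we have $w_k\to0$ and eventually $y_k=0$. The controller equals $C$ near the origin, so it is admissible.

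On bounded sets the controller does not depend on $\tau$ when $\tau$ is very large or very negative. The family therefore extends to a path from $\tau=+\infty$ to $\tau=-\infty$. At both ends $y$ is unused, and its update and initialization can be scaled linearly to zero.

Let $N$ be a time by which all trajectories of $C$ from $\Omega\times\{0\}$ have entered $U$. For $\tau\ge N$ and $y_0=0$, the cost is $\Jb(C)$. For $\tau\le N$ and $y_0=(N+1)\beta(x_0,0)$, the cost is $\Jb(C')$. Lemma~\ref{lem:switch} exchanges the two initializations at $\tau=N$.
\end{proof}

Theorem~\ref{thm:one} does not make any single $\A_d$ connected, since the added state can create new components. The rest of this section works at a fixed order.

\subsection{A Near-Optimal Reference Controller}
From now on, fix $\pi_\circ\in\A_0$. Write $F_\circ$ for its closed-loop map, $\J_\circ$ for its cost function, $V:=W_{\pi_\circ}$, and $C_\circ(x,z):=(\pi_\circ(x),0)$. The next lemma constructs the common endpoint of our paths.

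\begin{lemma}\label{lem:ref}
Let $d\ge1$ and $c>\Jb^*$. There are a controller $B=(\pi_B,\gamma_B)$, an initialization $\iota_B$, and a compact set $S\subset\{x\ne0,\ z\ne0\}$ such that:
\begin{enumerate}
\item[(i)] $B=C_\circ$ outside $S$;
\item[(ii)] the controllers $B_\theta:=C_\circ+\theta(B-C_\circ)$, $\theta\in[0,1]$, are admissible, and their trajectories from any compact set are bounded uniformly in $\theta$;
\item[(iii)] $\Jb(B,\iota_B)<c$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{plan} is a finite, possibly empty, list of rational inputs, after which $\pi_\circ$ is used. Call it usable at $x$ if the state is nonzero whenever a listed input is applied. Any stabilizing input sequence can be cut off when the state first vanishes, or else when it is very small, and then be approximated by rationals. Hence $\J^*(x)$ is the infimum of the costs of the plans usable at $x$.

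There are countably many plans, and the empty plan has bounded cost on $\Omega$. By dominated convergence, there are finitely many plans $(u_{a,k})_{0\le k<N_a}$, indexed by $a$, whose best usable member has expected cost below $c$. Choose disjoint compact sets $\Omega_a\subset\Omega\setminus\{0\}$, of total probability close to one, on which plan $a$ is usable and best.

Take distinct $t_a\in(1,2)$ and put $z_{a,k}:=2^{N_a-k}t_ae_1$, where $e_1$ is the first unit vector. These points are distinct. For $k<N_a$, let $h_{a,k}$ be a smooth function with values in $[0,1]$ that equals one at $(x,z_{a,k})$ for every state $x$ reached at time $k$ by plan $a$ from $\Omega_a$. Choose their supports compact, disjoint, and contained in $\{x\ne0,\ \|z\|>2\}$. Define
\[
B:=C_\circ+\sum_{a,k}h_{a,k}\cdot\bigl((u_{a,k},z/2)-C_\circ\bigr).
\]
Then (i) holds. Under $B_\theta$ the norm of $z$ is at least halved at each step, and $B_\theta=C_\circ$ once $\|z\|\le2$. This gives (ii).

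Let $N:=\max_aN_a$, and choose $\iota_B$ with $\|\iota_B\|\le2^{N+1}$ and $\iota_B=z_{a,0}$ on $\Omega_a$. From $\Omega_a$, the controller executes plan $a$. From any other point of $\Omega$, only the first $N$ inputs can differ from $\pi_\circ$, and each is a convex combination of $\pi_\circ(x)$ and some $u_{a,k}$. The cost there is bounded independently of the sets $\Omega_a$. Hence (iii) holds when their total probability is close enough to one.
\end{proof}

\subsection{Controllers in General Position}\label{subsec:generic}
Let $C=(\pi,\gamma)\in\A_d$ equal $C_\circ$ on a compact neighborhood
\[
Q:=U\times\{\|z\|\le\rho\},\qquad U:=\{V\le v_0\},
\]
of the origin. Write $F:=F_C$ and $\Gamma:=\R^n\times\{0\}$. Fix $\bar z\in\R^d$ with $0<\|\bar z\|<\rho$, and set $\sigma(x):=\beta(x)\bar z$, where $\beta:\R^n\to[0,1]$ is smooth, zero near the origin, and one outside $U$.

We will pass from $C$ to $C_\circ$ through three kinds of \emph{moves} $w\mapsto(x^+,z^+)$, where $x^+=\Phi(x,u)$ and $s\in[0,1]$:
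\begin{align*}
\text{(M1)}\quad&u=\pi(w),\quad z^+=s\gamma(w)+(1-s)\sigma(x^+);\\
\text{(M2)}\quad&u=s\pi(w)+(1-s)\pi_\circ(x),\quad z^+=\sigma(x^+);\\
\text{(M3)}\quad&u=\pi_\circ(x),\quad z^+=s\sigma(x^+).
\end{align*}
A step of $F$ is (M1) with $s=1$. Every move from $Q$ uses $u=\pi_\circ(x)$ and ends in the interior of $Q$. By compactness, $Q$ has an open neighborhood $Q'$ from which every move ends in $Q$.

\begin{definition}
An \emph{excursion} from $x$ to $x'$ is a sequence $w_0=(x,0),w_1,\ldots,w_j=(x',0)$ outside $Q$, with $j\ge1$ and $w_1,\ldots,w_{j-1}\notin\Gamma$, whose first step is (M1) or (M3) with $s>0$ and whose other steps follow $F$.
\end{definition}

The following lemma is the only place where the bound on $d$ is used. Its proof adapts the general-position method of differential topology \cite{hirsch1976}.

\begin{lemma}\label{lem:generic}
Let $d\ge n+1$ and $\epsilon>0$. By a path that leaves $C$ unchanged on $Q$ and changes $\Jb(C,\sigma)$ by at most $\epsilon$, we can arrange that:
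\begin{enumerate}
\item[(P1)] $F^j(x,0)\notin\Gamma\setminus Q$ and $F^j(x,\sigma(x))\notin\Gamma\setminus Q$ for all $x$ and all $j\ge1$;
\item[(P2)] if an excursion ends at $x'$, then no excursion starts at $F_\circ^i(x')$ for any $i\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Allowed perturbations.}
Choose a continuous $\eta\ge0$ that vanishes exactly on $Q$, so small that changing $\pi(w)$ and $\gamma(w)$ by at most $\eta(w)$ still decreases $W_C$ by $\|w\|^2/2$. All smooth perturbations within this bound are admissible, and they form a convex set. The trajectories from $(x,\sigma(x))$, $x\in\Omega$, reach the interior of $Q$ in bounded time and then follow $\pi_\circ$. Hence the cost changes by at most $\epsilon$ if $\sup\eta$ is small.

The allowed $\pi$, and likewise the allowed $\gamma$, form a closed subset of the Fr\'echet space $C^\infty$, hence a Baire space. A property is \emph{generic} if it holds outside a meager subset. By moving slightly toward the unperturbed map, every allowed map is approximated by maps \emph{with slack}: to these one may add a small multiple of any smooth function compactly supported outside $Q$.

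\emph{Equations of an excursion.}
Fix the first move and the length $j$, and put $z_0=z_j=0$. For (M1), take $x$, $s>0$, and $z_1,\ldots,z_{j-1}$ as free variables. They determine the states through $x_0=x$ and $x_{k+1}=\Phi(x_k,\pi(x_k,z_k))$. The remaining conditions are
\begin{align*}
\gamma(w_0)&=\bigl(z_1-(1-s)\sigma(x_1)\bigr)/s,\\
\gamma(w_k)&=z_{k+1},\qquad 1\le k<j.
\end{align*}
For (M3), we have $x_1=F_\circ(x)$ and $z_1=s\sigma(x_1)$. Since $w_1\notin Q$, it follows that $x_1\notin U$, $z_1=s\bar z\ne0$, and $j\ge2$. The free variables are then $x$, $s$, $z_2,\ldots,z_{j-1}$, and only the conditions with $1\le k<j$ remain. In both cases the conditions have the form
\begin{equation}\label{eq:nodes}
\gamma(a_\nu(\xi))=b_\nu(\xi),\qquad\nu=1,\ldots,p,
\end{equation}
where the smooth maps $a_\nu$ and $b_\nu$ do not depend on $\gamma$, and the vector $\xi$ of free variables has dimension
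\begin{equation}\label{eq:count}
n+1+(p-1)d\le pd.
\end{equation}
Call the points $a_\nu(\xi)$ the \emph{nodes}. Call $\xi$ \emph{regular} if $x\ne0$ and the nodes are distinct and outside $Q$. Every excursion is regular, because $F$ has no nonzero periodic point. Call $\xi$ a \emph{loop} if $F_\circ^i(x_j)=x$ for some $i\ge0$.

\emph{Choice of $\pi$.}
We claim that the regular loops form a meager set for generic $\pi$. Fix $i$ and a closed ball of variables $\xi$ with rational center and radius. Let $\mathcal P$ be the set of allowed $\pi$ for which every $\xi$ in this ball is regular and satisfies $F_\circ^i(x_j)=x$. It is the intersection of an open set and a closed set, so it is nowhere dense if it has empty interior.

Suppose that $\mathcal P$ has an interior point $\pi$, which we may take with slack. Freeze all variables except $x$ at the center of the ball. The map $x\mapsto F_\circ^i(x_j)$ is locally the identity, and it is a composition of maps $\R^n\to\R^n$. Every factor therefore has an invertible Jacobian.

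If $g(x_k)=0$ at every node, each step agrees with $F_\circ$, and $x\ne0$ is a periodic point of $F_\circ$. This is impossible, so $g(x_k)u\ne0$ for some node $w_k$ and some $u\in\R^m$. Add $tu$ to $\pi$ near this node only. The derivative of $F_\circ^i(x_j)$ at $t=0$ is an invertible matrix times $g(x_k)u$, which is nonzero. Thus $\pi$ is not an interior point of $\mathcal P$.

There are countably many sets $\mathcal P$, over all balls, $i$, $j$, and first moves. Fix $\pi$ outside all of them. For each $i$, the regular solutions of $F_\circ^i(x_j)=x$ then form a locally closed set with empty interior, which proves the claim.

\emph{An avoidance principle.}
Consider any system of the form \eqref{eq:nodes}, and a $\sigma$-compact set $Z\subset\R^N$ on which the nodes are distinct and outside $Q$. Assume that $N<pd$, or that $N=pd$ and $Z$ is meager. Then a generic $\gamma$ admits no solution in $Z$.

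To see this, cover $Z$ by countably many compact subsets $Z'$ so small that the sets $a_\nu(Z')$ are pairwise disjoint. Having no solution in $Z'$ is an open condition on $\gamma$. Given $\gamma$ with slack, let $h:=(b_\nu-\gamma\circ a_\nu)_{\nu\le p}$, with values in $\R^{pd}$. The set $h(Z')$ is meager. Indeed, the critical values attained on $Z'$ form a compact null set by Sard's theorem. Regular points occur only if $N=pd$, and near them $h$ is a diffeomorphism and $Z'$ is nowhere dense. Choose a small $(y_1,\ldots,y_p)\notin h(Z')$, and add the constant $y_\nu$ to $\gamma$ near $a_\nu(Z')$. This removes all solutions in $Z'$, so the condition is also dense.

\emph{Choice of $\gamma$.}
We apply the principle to countably many systems. A violation of (P1) has $j$ distinct nodes outside $Q$ and $n+(j-1)d<jd$ variables, so (P1) is generic. By \eqref{eq:count} and the choice of $\pi$, generically no excursion is a loop.

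Now suppose that one excursion ends at $x'$ and a second starts at $F_\circ^i(x')$. If their starting points coincide, the first is a loop. If they share an intermediate point, they follow $F$ from there to the same endpoint, and the second is a loop. Otherwise all of their $p+p'$ nodes are distinct. The start of the second is determined by the first, so the pair has
\[
n+2+(p+p'-2)d<(p+p')d
\]
variables. The principle excludes this case too, proving (P2).
\end{proof}

\subsection{Modification in a Thin Tube}
For a smooth $r:\R^n\to(0,\rho]$, define the tube $T:=\{(x,z):\|z\|\le r(x)\}$. The next lemma shows that arbitrary moves inside a thin tube cannot prevent convergence.

\begin{lemma}\label{lem:tube}
Assume (P1) and (P2). There are numbers $r_\ell>0$, $\ell=0,1,\ldots$, with the following property. If $r\le r_\ell$ on $\{V\ge\ell\}$ for every $\ell$, then every sequence that follows $F$ outside $T$ and makes moves (M1)--(M3) inside $T$ enters $Q$.
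\end{lemma}

\begin{proof}
\emph{Departures.}
Consider such a sequence that avoids $Q$, and hence $Q'$. It visits $T$ infinitely often, because $F$ is GAS. Call a step from $T$ a \emph{departure} unless it is a move (M3) that ends in $T$. There are infinitely many departures. Otherwise the sequence would eventually remain in $T$ and follow $\pi_\circ$, and so enter $Q$.

After a departure, the sequence follows $F$ for zero or more steps until it is in $T$ again, at an \emph{arrival} point. From there to the next departure, $x$ follows $F_\circ$, so $V$ does not increase. Let $\ell$ be the least value of $\lfloor V\rfloor$ at a departure. There are then three consecutive departures such that
\begin{equation}\label{eq:three}
V<\ell+1\text{ at the first, and }V\ge\ell\text{ at all three}.
\end{equation}
It suffices to find $r_\ell$ such that \eqref{eq:three} is impossible for every tube with $r\le r_\ell$ on $\{V\ge\ell\}$.

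\emph{Passage to the limit.}
If there is no such $r_\ell$, then \eqref{eq:three} occurs for a sequence of tubes whose radii on $\{V\ge\ell\}$ tend uniformly to zero. The first departure points lie in a fixed compact set. Moves send bounded sets to bounded sets, $F$ brings a compact set into $Q$ in bounded time, and $F_\circ$ brings a compact set into $U$ in bounded time. The segments from the first to the third departure therefore have bounded length and lie in a fixed compact set. Pass to a subsequence on which the departure times, arrival times, and types of moves are constant, and the points and parameters $s$ converge.

All limit points lie outside $Q'$. The departure and arrival points have $V\ge\ell$, so their limits lie in $\Gamma$. Consider either of the two limiting pieces $w_0,\ldots,w_j$ from a departure to the next arrival. By (P1), none of $w_1,\ldots,w_{j-1}$ lies in $\Gamma$.

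If $z_1=\sigma(x_1)$, then $w_1\notin Q$ forces $z_1=\bar z\ne0$. Hence $j\ge2$, which contradicts (P1). This excludes (M2), and (M1) with $s=0$. If the first move is (M3), then $j\ge2$ by the definition of a departure, so $z_1\ne0$ and $s>0$. Both pieces are therefore excursions. The second starts on the $F_\circ$-trajectory of the endpoint of the first, which contradicts (P2).
\end{proof}

A smooth positive $r$ satisfying these bounds exists, because only finitely many of them apply on each compact set.

\subsection{Connectedness at a Fixed Order}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that $\A_0\ne\emptyset$ and $d\ge n+1$. Then $\A_d(c)$ is nonempty and path-connected for every $c\in(\Jb^*,\infty]$. In particular, $\A_d$ is path-connected and $\inf_{\A_d}\Jb=\Jb^*$.
\end{theorem}

\begin{proof}
Take $B$, $\iota_B$, and $S$ from Lemma~\ref{lem:ref}. We join an arbitrary $C\in\A_d(c)$ to the pair $(B,\iota_B)$ at costs below $c$.

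\emph{Preparation.}
By Lemma~\ref{lem:germ}, assume that $C=C_\circ$ near the origin. Fix $\epsilon>0$ with $\Jb(C)+4\epsilon<c$. Choose $Q$ as in Section~\ref{subsec:generic}, so small that $\J_\circ\le\epsilon$ on $U$ and $U$ misses the $x$-projection of $S$. Choose $\bar z$ so small that moving the initialization linearly from $0$ to $\sigma$ adds at most $\epsilon$ to the cost. Apply Lemma~\ref{lem:generic}, and call the result $C$ again. It satisfies (P1), (P2), and $\Jb(C,\sigma)+2\epsilon<c$.

Shrink $Q'$ so that its $x$-projection misses that of $S$, and so that every move from $Q'$ has $l(x,u)+\J_\circ(x^+)\le2\epsilon$. Consider the $F$-trajectories from $(x,\sigma(x))$, $x\in\Omega$. Their points outside $Q'$ form a compact set, which misses $\Gamma$ by (P1) and the definition of $\sigma$. Choose a tube $T$ as in Lemma~\ref{lem:tube} that misses this set.

\emph{Installing $C_\circ$ in the tube.}
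Define
\[
\lambda(w):=3\theta\,H\bigl(2-2\|z\|^2/r(x)^2\bigr)
\]
and $H_i:=H(\lambda(w)-i+1)$ for $i=1,2,3$. Let $C_\theta$ be given by
\begin{align*}
u&=(1-H_2)\,\pi(w)+H_2\,\pi_\circ(x),\\
z^+&=(1-H_1)\,\gamma(w)+(H_1-H_3)\,\sigma(\Phi(x,u)).
\end{align*}
This smooth family starts at $C$ and equals $C$ outside $T$. It makes move (M1), (M2), or (M3) according as $\lambda$ lies in $[0,1]$, $[1,2]$, or $[2,3]$. By Lemma~\ref{lem:tube}, every trajectory enters $Q$. There $x_k\to0$, and eventually $z_k=0$. Since $C_\theta=C_\circ$ near the origin, $C_\theta$ is admissible.

The trajectories from $(x,\sigma(x))$, $x\in\Omega$, are unchanged until they enter $Q'$, and their remaining cost is at most $2\epsilon$. Hence $\Jb(C_\theta,\sigma)<c$. The final controller $\widetilde C$ equals $C_\circ$ on the core $T_0:=\{\|z\|\le r(x)/2\}$.

\emph{Installing $B$ in the core.}
Let $\mathcal K$ be a compact set containing the trajectories of all $B_\theta$ that start in $S$ or at $(x,\iota_B(x))$ with $x\in\Omega$. Choose $\delta_0>0$ such that $(x,\delta z)\in T_0$ whenever $(x,z)\in\mathcal K$ and $0<\delta\le\delta_0$. For these $\delta$, set
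\[
\widetilde C_{\theta,\delta}:=\widetilde C+\theta\bigl(B^{[\delta]}-C_\circ\bigr).
\]
This controller equals $B_\theta^{[\delta]}$ on $T_0$, and it equals $\widetilde C$ outside $S_\delta:=\{(x,\delta z):(x,z)\in S\}$. A trajectory that meets $S_\delta$ stays in $T_0$ afterward and follows $B_\theta^{[\delta]}$. Every other trajectory follows $\widetilde C$. Nothing changes near the origin, so $\widetilde C_{\theta,\delta}$ is admissible.

Since $S_\delta\subset T\setminus Q'$, the trajectories from $(x,\sigma(x))$, $x\in\Omega$, do not meet $S_\delta$. We can therefore raise $\theta$ from $0$ to $1$ at constant cost, with $\delta=\delta_0$. By the choice of $\mathcal K$,
\begin{equation}\label{eq:corecost}
\Jb(\widetilde C_{1,\delta},\delta\iota_B)=\Jb(B,\iota_B)<c,\qquad0<\delta\le\delta_0.
\end{equation}
Lemma~\ref{lem:switch} now moves the initialization from $\sigma$ to $\delta_0\iota_B$.

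\emph{Magnifying the core.}
Define
\[
\widehat C_\delta:=(\widetilde C_{1,\delta})^{[1/\delta]}=\widetilde C^{[1/\delta]}+B-C_\circ.
\]
A continuous rescaling of the memory joins $(\widetilde C_{1,\delta_0},\delta_0\iota_B)$ to $(\widehat C_{\delta_0},\iota_B)$ at constant cost. For $0<\delta\le\delta_0$, the pair $(\widehat C_\delta,\iota_B)$ is admissible and has the cost \eqref{eq:corecost}. On any compact set, $\widetilde C^{[1/\delta]}=C_\circ$ for all small $\delta$, because $(x,\delta z)\in T_0$. The family thus extends smoothly to $\widehat C_0:=B$, which completes the path.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, every $C\in\A_d$ can be tuned to within $\epsilon$ of the open-loop optimum while the loop stays GAS and LES and the cost stays below $\Jb(C)+\epsilon$. Local minima may still exist, but no barrier of positive height separates them from near-optimal controllers. The proof gives no bound on the gains along the path, which can be very large.
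\end{remark}

\section{Examples Below the Threshold}\label{sec:examples}
The two examples below show that Theorem~\ref{thm:main} fails for every $d\le n$ when $n\ge2$. Their invariants are preserved even by paths that are only continuous for locally uniform convergence. Superscripts in parentheses denote coordinates.

\subsection{Static Feedback}
\begin{proposition}
Let $n\ge2$, $M>2$, $l(x,u)=\|x\|^2+u^2$, and $\Omega=[1,2]^n$. There is a single-input plant with admissible static policies $\pi_-$ and $\pi_+$ such that $\Jb(\pi_-)\le8n$, while $\Jb\ge M^2$ on the entire path component of $\pi_+$.
\end{proposition}

\begin{proof}
Write $x=(x^{(1)},x')$, and let
\begin{align*}
E&:=[1,M]\times[1,2]^{n-1},\\
E'&:=(\tfrac12,M+1)\times(\tfrac12,3)^{n-1}.
\end{align*}
Take smooth $\chi$ and $\tilde\chi$, compactly supported in $E'$, with $\chi=1$ on $E$ and $\tilde\chi=1$ on the support of $\chi$. Set
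\[
\Phi(x,u):=(u,\chi(x)x'),\quad\pi_-:=0,\quad\pi_+:=(M+2)\tilde\chi.
\]
Under either policy, every state is outside $E'$ after one step and zero after two. Both policies are admissible, and $\Jb(\pi_-)\le8n$.

For any admissible $\pi$, the function $\pi(x)-x^{(1)}$ has no zero on $E$, since a zero would be a nonzero equilibrium. Its sign is therefore constant on $E$ and along paths. The sign is positive for $\pi_+$. Under any admissible policy with positive sign, $x^{(1)}$ increases and $x'$ stays fixed while the state is in $E$. A trajectory from $\Omega$ must leave $E$, so it reaches $x^{(1)}>M$ and costs at least $M^2$.
\end{proof}

By Theorem~\ref{thm:one}, one controller state joins $\pi_+$ to $\pi_-$.

\subsection{Dynamic Feedback of Order at Most $n$}
\begin{proposition}
Let $n\ge2$ and $1\le d\le n$. There is a smooth single-input control-affine plant on $\R^n$ for which $\A_0\ne\emptyset$ and $\A_d$ has infinitely many path components.
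\end{proposition}

\begin{proof}
\emph{The plant.}
Put $\xi:=x-20e_1$ and
\[
y(x):=\Bigl(\xi^{(1)},\ldots,\xi^{(d-1)},\ \sum_{i=d}^n(\xi^{(i)})^2-2\Bigr)\in\R^d.
\]
The open set $E:=\{\|y\|<1\}$ lies in $\{\|\xi\|\le2\}$. Let $b$ be smooth, positive on $E$, and zero elsewhere. Let $\chi:\R^n\to[0,1]$ be smooth, one for $\|\xi\|\le2$, and zero for $\|\xi\|\ge3$. With $Gx:=(-x^{(2)},x^{(1)},0,\ldots,0)$, define
\[
\Phi(x,u):=\chi(x)\bigl(x+(1-b(x)u)\,Gx\bigr).
\]
On the support of $\chi$, the polar angle of $(x^{(1)},x^{(2)})$ is within $9^\circ$ of zero, and $I+G$ adds $45^\circ$ to it. Hence, if $b(x)u=0$, the next state is outside that support and all later states are zero. In particular, $\pi=0$ is admissible, and every state outside $E$ reaches zero in two steps under any inputs.

\emph{The invariant.}
Let $D$ be the part of the closure of $E$ where $\xi^{(d)}>0$ and $\xi^{(i)}=0$ for $i>d$. The map $y$ identifies $D$ with the closed unit ball of $\R^d$. For $C\in\A_d$, consider
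\[
\Psi_C(x):=\bigl(1-b(x)\pi(x,0),\ \gamma(x,0)\bigr),\qquad x\in D.
\]
A zero of $\Psi_C$ would give a nonzero equilibrium $(x,0)$, so there is none. The first entry of $\Psi_C$ equals one on $\partial D$. Thus $\Psi_C/\|\Psi_C\|$ maps $D$ to the sphere $S^d$ and $\partial D$ into a fixed open hemisphere. Such a map has an integer degree, which is constant along paths. We show that every integer occurs.

\emph{Realization.}
Take a smooth map $(a,v):\R^d\to S^d\subset\R\times\R^d$ of the desired degree that equals $(1,0)$ for $\|y\|\ge\frac12$. Regard it as a function of $x$ through $y(x)$, and define
\begin{align*}
\omega(z)&:=\sum_{i=1}^d3^{-i}\cos z^{(i)},\\
\alpha(x,z)&:=a(x)+\|v(x)\|^2\omega(z).
\end{align*}
Let $\pi:=(1-\alpha)/b$ for $x\in E$ and $\pi:=0$ otherwise, and let $\gamma:=\chi(x)(z+v(x))$. The controller is smooth, because $\alpha=1$ for $\|y\|\ge\frac12$. The map $\Psi_C=(a+\|v\|^2\omega(0),v)$ is linearly homotopic to $(a,v)$ without zeros, so it has the desired degree. The closed-loop map vanishes near $x=0$. For admissibility, it remains to show that $x_k$ cannot stay in $E$ forever.

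Suppose that it does, and write $\alpha_k:=\alpha(x_k,z_k)$. Then
\[
x_{k+1}=x_k+\alpha_kGx_k,\qquad z_{k+1}=z_k+v(x_k).
\]
Since $Gx\perp x$, we have $\|x_{k+1}\|^2=\|x_k\|^2+\alpha_k^2\|Gx_k\|^2$. The set $E$ is bounded and $\|Gx_k\|\ge18$, so $\alpha_k\to0$. Pass to a subsequence on which $x_k\to\hat x$ and $z_k\to\hat z$ modulo the periods of the cosines. With $\hat v:=v(\hat x)$, it follows that
\[
a(\hat x)+\|\hat v\|^2\,\omega(\hat z+j\hat v)=0,\qquad j=0,1,2,\ldots
\]
If $\hat v=0$, then $a(\hat x)=\pm1$, a contradiction. Otherwise, $\omega(\hat z+j\hat v)$ is constant in $j$. Let $\nu\in(0,1]$ be the modulus of a nonzero entry of $\hat v$. The coefficient of $e^{\mathrm{i}\nu j}$ in this sequence is a sum of terms with distinct moduli $3^{-i}/2$. It is nonzero, because the largest modulus exceeds the sum of the others. Exponential sequences with distinct frequencies in $[-1,1]$ are linearly independent, so the sequence is not constant. This contradiction completes the proof.
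\end{proof}

\section{CONCLUSIONS}
For smooth discrete-time control-affine plants with an admissible static policy, $n+1$ controller states make the admissible set path-connected. With a compactly supported initial density, they also connect every strict sublevel set of the cost down to the open-loop optimum. For $n\ge2$, no smaller order guarantees connectedness. Below the threshold, a poor result of stability-preserving tuning can have a topological cause, which a richer parameterization of the same order does not remove. We have not shown that a gradient method finds the connecting paths, and the sharpness of the threshold for $n=1$ remains open. Bounds on the gains along the paths, continuous time, and output feedback are natural next questions.

\end{document}
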